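# On the local sources of the multiplicity of extensions: Seymour's theorem for even cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The present paper determines, up to a doubly logarithmic factor, how local the causes of multiple extensions are. If a finite DEFLOG theory with n disputed sentences has at least 2^k extensions, then it contains an even cycle of opposing sentences of length O((n/k) log k log log k). For Dung's argumentation frameworks, such a cycle is a subtheory with two extensions, and the factor log k cannot be omitted. The bound follows from the main result, which is about arbitrary finite directed graphs: if the fractional packing number of the even cycles is t, then O(t log t log log t) vertices meet all even cycles. This is the bound that Seymour proved in 1995 for the family of all cycles. For frameworks, a companion result localizes the causes of non-existence.

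## 1 INTRODUCTION

A defeasible theory can have many extensions, and the familiar explanation is that it contains small dilemmas. In the Nixon diamond, two assumptions exclude each other, and k independent copies of the diamond give 2^k extensions. It is natural to ask whether many extensions always betray a small dilemma.

Verheij (2002) characterized the existence and the number of extensions in the logic DEFLOG in terms of dialectically justifying arguments. He read his result as tracing the ambiguity of a whole theory back to local ambiguity. The characterization does not bound the size of the local witnesses, however. He also gave an infinite theory with two extensions, every finite part of which has just one. So the question remains what 'local' can mean for finite theories.

Several relevant results concern cycles. Without odd cycles, extensions exist in suitable formalisms (Richardson 1953, Papadimitriou and Sideri 1994). If τ vertices meet all even cycles, there are at most 2^τ solutions (Aracena 2008 for Boolean networks; cf. Dvořák *et al.* 2012 for argumentation and Trinh *et al.* 2025 for logic programs). Gadouleau *et al.* (2015) bound the number of solutions in terms of the length of a shortest even cycle, by viewing the solutions as an error-correcting code. When there are 2^{n/2} solutions on n vertices, that method only gives a cycle of length linear in n.

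What is missing is a good relation between τ and the presence of short or widely spread even cycles. For the family of *all* directed cycles, Seymour (1995) gave one: fractional packing number t implies that O(t log t log log t) vertices meet all cycles. His method cuts a graph into parts in which short closed walks are available. It adapts to odd cycles, since an odd closed walk contains an odd cycle. For even cycles the corresponding statement is false, and even deciding whether there is an even cycle required the structure theory of Robertson, Seymour and Thomas (1999) and McCuaig (2004). The closest result is due to Gorsky *et al.* (2024). They found a computable function f such that a digraph has either f(k) vertices meeting all even cycles, or k even cycles that use no vertex more than four times. Their packings are more restricted than fractional ones. But to my knowledge no polynomial bound was known, even for fractional packings.

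In the present paper, Seymour's bound is proven for even cycles (section 3). It follows that a finite theory with n disputed sentences and 2^{εn} extensions, for a fixed ε > 0, has an even cycle of length O(log n log log n). Section 4 translates the results into statements about the subtheories of Dung's (1995) frameworks, and shows that they are optimal up to the doubly logarithmic factor.

Throughout, log has base 2, and

L(t) = log(t + 4) · log log(t + 4).

The bounds in the abstract are to be read with L in place of log · log log when the argument is small.

## 2 DIALECTICAL ARGUMENTATION AND ITS CYCLES

The following notions are Verheij's (2002). Sentences are built from elementary ones with a unary connective × and a binary connective ⇝. A *theory* is a set of sentences. Here all theories are finite.

(i) A set of sentences *supports* φ if φ can be obtained from it by Modus ponens for ⇝. It *attacks* φ if it supports ×φ, and it attacks a set if it attacks a member. Att(C) is the set of sentences attacked by C.

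(ii) A set is an *argument* if it does not both support and attack any sentence. Two arguments are *incompatible* if their union is not an argument.

(iii) An argument J ⊆ Δ *specifies an extension* of the theory Δ if it attacks every other sentence of Δ. Extensions correspond one-to-one to such arguments.

(iv) An argument C ⊆ Δ is *dialectically justifying* if it attacks all arguments C′ ⊆ Δ that are incompatible with it.

The arguments that specify different extensions are dialectically justifying and mutually incompatible. One further notion is needed.

(v) A sentence of Δ is *disputed* if Δ attacks it. The *opposition graph* G(Δ) has the disputed sentences as its vertices. It has an arc from φ to ψ if φ belongs to a minimal subset of Δ that attacks ψ.

Paths and cycles in digraphs are directed and do not repeat vertices. A path may consist of one vertex. Parity refers to the number of arcs, and 'disjoint' means vertex-disjoint.

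For instance, the opposition graph of {p, q, p ⇝ ×q, q ⇝ ×p} is a cycle of length two. The next proposition carries Aracena's (2008) bound over to dialectical justification.

*Proposition 1*

> If a set X of sentences meets all even cycles of G(Δ), then Δ has at most 2^{|X|} mutually incompatible dialectically justifying arguments. In particular, it has at most 2^{|X|} extensions.

*Proof:* Let C and C′ be dialectically justifying and incompatible. The sets Y = C ∩ Att(C′) and Y′ = C′ ∩ Att(C) are non-empty and disjoint, and consist of disputed sentences. For ψ in Y, take a minimal subset of C′ that attacks ψ. This subset is an argument incompatible with C, so C attacks one of its members. Hence ψ has a predecessor in Y′. Likewise every member of Y′ has a predecessor in Y. Following predecessors gives an even cycle in Y ∪ Y′, so X meets Y ∪ Y′.

Now associate with C a function on X that is 1 on the members of C and 0 on the others. By what was just shown, incompatible arguments receive different functions. QED

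## 3 MEETING ALL EVEN CYCLES

### 3.1 THE MAIN THEOREM

A *weighted* digraph is a finite digraph with a non-negative weight w(v) on each vertex. The weight of a set or a subgraph is the sum of the weights of its vertices.

**Theorem 1**

> There is an absolute constant K ≥ 1 with the following property. If a weighted digraph has weight t, and each of its even cycles has weight at least 1, then at most K·t·L(t) vertices meet all its even cycles. The same holds with 'odd' in place of 'even'.

(The proof follows below.) The novelty is in the even case. The odd case is within reach of the methods of Seymour (1995) and Even *et al.* (1998), and is included because it comes at no extra cost.

A *fractional packing* gives non-negative coefficients to cycles, such that the coefficients of the cycles through any vertex sum to at most 1. By linear programming duality, the least possible t in the theorem is the largest total of a fractional packing of even cycles. This is their *fractional packing number*.

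Fix η = 10⁻⁴ and θ = 10⁻³². No attempt is made to optimize constants.

(vi) A weighted digraph is *γ-linked* if every vertex has weight at most γ, and for any two vertex sets α and β of weight at least γ there are 400 disjoint paths from α to β of total weight at most γ.

(vii) When the arcs of a digraph are labelled ±1, a closed walk is *twisted* if the product of its labels is −1.

The proof rests on three properties.

*Proposition 2*

(i) *Decomposition:* In a weighted digraph of weight t ≥ 1, one can remove at most K·t·L(t) vertices and partition the rest into pieces, such that every remaining cycle lies in one piece, and each piece has weight less than 1 or induces a θ-linked digraph.

(ii) *Shortcuts:* Let a weighted digraph have arcs labelled ±1 and vertex weights at most η. Suppose that from any set of weight at least η to any other there is a path of weight at most 1/15. If there is a twisted cycle, then there is one of weight at most 1/2.

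(iii) *Rerouting:* Let Q be a strongly connected, η-linked digraph without even cycles. For every path in Q there is a path in Q with the same first and last vertex, the same parity, and weight at most 3/5.

Decomposition is proven in section 3.2, and rerouting in sections 3.3 and 3.4.

*Proof of the shortcut property:* Suppose that a lightest twisted cycle O has weight more than 1/2. Cut it into consecutive segments O₁, …, O₆, where O₃ and O₆ have weight at least 1/5 and the others at least η. Take paths of weight at most 1/15 from O₂ to O₄ and from O₅ to O₁. They bypass disjoint sections of O, which contain O₃ and O₆ respectively.

Using the first bypass, the second, or both gives three closed walks. Each is lighter than O, counting weights with multiplicity. The product of their three label products equals that of O, so one of them is twisted. It contains a twisted cycle lighter than O, a contradiction. QED

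*Proof of the main theorem:* If t < 1, there are no cycles of the parity in question. Otherwise, by decomposition, it suffices to show that a θ-linked digraph H has no cycles of a given parity if all such cycles have weight at least 1. For odd cycles, label all arcs −1 and use shortcuts.

For even cycles, suppose that C is a lightest even cycle of H. Dividing all weights by w(C) ≥ 1 keeps H θ-linked, so assume that w(C) = 1. The plan is to find a linked subgraph in which all even cycles use one arc.

Let ℓ = 10⁸. Cut C into consecutive segments I₁, …, I_ℓ with weights between 1/(2ℓ) and 2/ℓ. For all i and j, choose 400 disjoint paths from I_i to I_j of total weight at most θ. Let H₀ be the union of all these paths. Then w(H₀) ≤ ℓ²θ = ℓ⁻².

Starting from C ∪ H₀, delete one by one the arcs of C that start in I₁ and are not in H₀. When all are gone, every cycle has weight at most 1 − 1/(2ℓ) + ℓ⁻² < 1, so no even cycle is left. Hence at some stage there is a digraph F with an even cycle, and an arc e such that F − e has none. Note that F − e contains H₀ and the path I₂ … I_ℓ.

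The digraph F − e is η-linked. To see this, let α and β have weight at least η. Each meets at least (η − ℓ⁻²)ℓ/2 > 3000 segments. Choose 400 indices i of equal parity, with 3 ≤ i < ℓ, such that α meets I_i. This gives 400 disjoint paths I_i I_{i+1}. In the same way, choose 400 disjoint paths I_{j−1} I_j such that β meets I_j. These 800 paths and H₀ form a subgraph of weight at most 3200/ℓ + ℓ⁻² < η.

A set of fewer than 400 vertices misses one of the paths I_i I_{i+1}, one of the paths I_{j−1} I_j, and one of the chosen paths from I_{i+1} to I_{j−1}. So it does not separate α from β in this subgraph. Menger's theorem now gives the required paths.

Order the strong components of F − e so that arcs between them go forward. An initial part of this order and the complementary final part cannot both have weight at least η. So there is a component Q outside which the weight is less than 2η. Paths between vertices of Q stay in Q, so Q is η-linked, and it has no even cycle.

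Take an even cycle C′ of F. It uses e and has weight at least 1. The path C′ − e meets the strong component Q in a subpath. Replace that subpath by the path that rerouting provides. The result is an even cycle of H of weight at most 3/5 + 2η < 1, a contradiction. QED

### 3.2 DECOMPOSITION

The argument is a version of Seymour's (1995) region growing, adapted so as to give disjoint paths.

*Proof of the decomposition property:* Put λ = ln(2t/θ) and Λ = (10⁵/θ) ln λ. Note that ln λ > 2. First remove the vertices of weight more than 1/(Λλ). There are at most Λλt of them.

Call an induced subgraph H of weight m ≥ 1 *expanding* if every set S of weight s, with θ/2 ≤ s ≤ m/2, has at least Λs ln(m/s) out-neighbours in H − S, and at least as many in-neighbours there.

Any induced subgraph of weight m can be split into pieces that are expanding or have weight less than 1, by removing at most Λm·max(0, ln(2m/θ)) vertices. This follows by induction on the number of vertices. If S violates the condition, remove its too small set of out-neighbours or in-neighbours. Every remaining cycle lies in S or avoids S. Treating S and the rest separately costs in total at most

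Λs ln(m/s) + Λs ln(2s/θ) + Λ(m − s) ln(2m/θ) = Λm ln(2m/θ).

Altogether at most 2Λλt = O(t·L(t)) vertices are removed.

It remains to show that an expanding piece H, of weight m, is θ-linked. Its vertex weights are at most 1/(Λλ) ≤ θ. Suppose that α and β violate the condition on paths. Finding 400 disjoint paths of least total weight is a minimum-cost flow problem with integral optima. By duality, which also covers the case that no such paths exist, there are numbers z(v) ≥ 0 and d such that

- every path from α to β has (w + z)-weight at least d, and
- 400d − Σ z(v) > θ.

In particular, d > θ/400 and Σ z(v) < 400d.

Let p(v) be the least (w + z)-weight of a path from α to v, not counting v itself. Imagine that v *starts* at time p(v), then *waits* for time z(v), then *works* for time w(v), and is then *finished*. At any time r ≥ 0, the members of α and all out-neighbours of finished vertices have started. Let g(r) be the total work done by time r, and put h = max(g(r), θ). The right derivative of g is the number of working vertices.

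Suppose that g(r) ≤ m/2. The started vertices have weight at least h. The finished ones have weight s ≤ h. If s ≥ h/2, expansion shows that at least

(Λ/2)·h·ln(m/h)

vertices are waiting or working. If s < h/2, the same follows because each vertex has weight at most 1/(Λλ). The displayed number exceeds 3200.

The times at which more than 1600 vertices wait have measure less than d/4. So if g(d/2) ≤ m/2, then g′ ≥ (Λ/4)·h·ln(m/h) on a subset of [0, d/2] of measure at least d/4. Hence

Λd/16 ≤ ∫₀^{m/2} dg / (h ln(m/h)) ≤ 2 + ln λ ≤ 2 ln λ.

This contradicts d > θ/400. So g(d/2) > m/2.

The same holds for the process that runs backwards from β, with starting times p′(v). Consequently, for some vertex v, the work done by time d/2 in the two processes together exceeds w(v). Both amounts are then positive, so

(d/2 − p(v) − z(v)) + (d/2 − p′(v) − z(v)) > w(v).

This gives a walk from α to β through v of (w + z)-weight less than d, a contradiction. QED

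### 3.3 MATCHINGS AND PFAFFIAN GRAPHS

Rerouting is proven in the language of perfect matchings (cf. Lovász and Plummer 1986). The bipartite graphs below are simple and have two classes A⁺ and A⁻ of equal size. After numbering both classes, a perfect matching N is a permutation, with a sign sgn(N).

(viii) A *signing* gives each edge a sign ±1. The *value* of N is sgn(N) times the product of its edge signs. A signing is *good* if all perfect matchings have the same value. A graph is *Pfaffian* if it has a good signing.

(ix) A subgraph is *conformal* if the vertices outside it have a perfect matching. A good signing restricts to a good signing of any conformal subgraph, and gives product −1 on any conformal 4-cycle. It stays good under *switching*, i.e., reversing all signs at a vertex.

(x) A vertex set X is *closed* if it contains all neighbours of X ∩ A⁺ and |X ∩ A⁻| − |X ∩ A⁺| ≤ 2, or if this holds with the classes exchanged. It is a *shore* if the difference is exactly 1. The complement of a closed set is closed, and that of a shore is a shore, in each case of the other kind. Every perfect matching has exactly one edge leaving a shore.

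(xi) A *brace* is a bipartite graph with at least six vertices in which every subset S of either class, with 1 ≤ |S| ≤ |A⁺| − 2, has at least |S| + 2 neighbours. (This is equivalent to the usual definition by 2-extendability.) A *quad* is a set of two vertices from each class.

Three published results are used.

- **Planar graphs** (Kasteleyn 1967). A plane bipartite graph with a perfect matching has a good signing in which every 4-cycle bounding a face has product −1.
- **Tight cuts** (Vazirani and Yannakakis 1989). Let a bipartite graph be connected, with every edge in a perfect matching, and let X be a shore. The graph is Pfaffian if and only if the two graphs obtained by contracting X, respectively its complement, to a vertex are Pfaffian. The 'if'-part holds for any bipartite graph with a perfect matching, as is seen by discarding the edges that lie in no perfect matching and treating the components separately.
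- **Pfaffian braces** (Robertson, Seymour and Thomas 1999; McCuaig 2004). A Pfaffian brace is planar, or is the Heawood graph, or has a quad whose removal leaves at least three components. This is the part of their trisum theorem that is needed. The Heawood graph has 14 vertices and no 4-cycle.

The following facts are standard in this theory. Proofs are given for completeness.

*Proposition 3*

> Let X be a quad in a brace R.
>
> (a) Every component I of R − X is adjacent to all of X and has a perfect matching. Also I ∪ {x, x′} has a perfect matching, for any x, x′ in X from different classes.
>
> (b) If R is Pfaffian, no two vertices have three common neighbours.
>
> (c) If R is Pfaffian and R − X has at least three components, then R stays Pfaffian when the missing edges of the 4-cycle on X are added.

*Proof:* (a) Apply the brace condition to I ∩ A⁺ and to I ∩ A⁻. It shows that they have equal size, and that each vertex of X has a neighbour in I. A non-empty subset S of I ∩ A⁺ has at least |S| neighbours in I, and at least |S| + 1 in I ∪ {x, x′}. Hall's theorem gives both matchings.

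(b) By (a), every 4-cycle is conformal, and so has product −1 in a good signing. Three common neighbours would give three 4-cycles that use each of their edges twice, which is impossible.

(c) Add the edges one at a time. Let xx′ be missing, and fix a good signing of R. It suffices to show that any two perfect matchings N₁ and N₂ of R − x − x′ have the same value, since the sign of xx′ can then be chosen to fit.

In each N_i, the other two vertices of X are matched with each other or into one and the same component. So some component I is matched within itself by both. The restrictions of N₁ and N₂ to I have the same value, as I is conformal in R. Replace both restrictions by one fixed perfect matching of I ∪ {x, x′}. This gives two perfect matchings of R, which have the same value. Hence so do N₁ and N₂. QED

### 3.4 REROUTING

Let Q be as in the rerouting property, and let P be a path from u to v. It can be assumed that w(P) > 3/5, so u ≠ v. Loops can be discarded.

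Form the bipartite graph B with vertices y⁺ and y⁻ for each vertex y of Q. Its edges are the *identity edges* y⁺y⁻, and an edge x⁺y⁻ for each arc from x to y. As Q is strongly connected, B is connected and each of its edges lies in a perfect matching. A perfect matching corresponds to a family of disjoint cycles of Q. All of these are odd, so the permutation is even. Hence B is Pfaffian.

A perfect matching of B − u⁻ − v⁺ corresponds to a path from u to v, together with disjoint odd cycles. Its sign therefore determines the parity of the path. Let M be the matching that consists of the arcs of P and the identity edges off P.

Give y⁺ weight w(y) and y⁻ weight 0. Call a vertex set of B *light* if its weight is at most η. The following dichotomy holds:

(∗) *A closed set of B is light, or its complement is light.*

Indeed, by taking complements, assume that X contains all neighbours of X ∩ A⁺. The set S of all y with y⁺ in X has at most two out-neighbours outside S. So there are no 400 disjoint paths from S to its complement, and one of the two has weight less than η.

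The graph B − u⁻ − v⁺ need not be Pfaffian. The key step is that it becomes so after a small further deletion.

*Proposition 4*

> There is a vertex set Z of B that contains u⁻ and v⁺ and lies in a union of at most 36 light closed sets, such that no edge of M has exactly one end in Z, and B − Z is Pfaffian.

*Proof: Step 1: contraction to a brace.* Partition the vertices of B into as few light shores as possible. (Single vertices are light shores.) Contract each part to a vertex, placed in the class of its majority. The resulting graph R₀ is bipartite and connected, has every edge in a perfect matching, and is Pfaffian by the result on tight cuts. Its vertices inherit weights of at most η, so there are thousands of them.

By counting, the union of the parts in a closed set of R₀ is closed in B, and similarly for shores. So (∗) holds in R₀.

If R₀ were not a brace, some set S as in (xi) would have exactly |S| + 1 neighbours. Together with these neighbours, it would form a shore that has at least three vertices, as does its complement. One of the two shores is light, and merging its parts contradicts minimality. So R₀ is a brace.

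Add edges between the classes for as long as the graph stays Pfaffian, and call the result R. It is a brace that satisfies (∗). By Proposition 3(c), every quad whose removal leaves at least three components spans a 4-cycle of R.

*Step 2: a planar centre.* Let X be a quad of R. For a union J of components of R − X, the set J ∪ (X ∩ A⁻) is closed. By (∗), either this set is light or the weight outside J is at most 3η. In particular, no such J has weight in (η, 2η]. So not all components are light, and one of them carries all the weight except at most 3η. Call it the *principal* component, and call the others *sides* of X. For a side I, the closed set I ∪ (X ∩ A⁻) is light.

Choose a minimal induced subgraph T of R such that every component I of R − T is a side of some 4-cycle C_I in T. (R itself qualifies.) Then T is not just a 4-cycle, since the principal component is not a side. By Proposition 3(a), T is conformal, hence Pfaffian, and has at least six vertices.

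Moreover, T is a brace. Let S be a subset of one class of T as in (xi). Enlarge S by all vertices of that class in the components I for which C_I meets S. Any neighbour in T of the added vertices lies on such a C_I, and so is already a neighbour of S. Each added component contributes equally many vertices to both classes. So the brace condition in R for the enlarged set gives the brace condition in T for S.

Suppose that X is a quad of T such that T − X has at least three components, or such that X spans a 4-cycle and T − X has at least two. Then T with the 4-cycle on X is a Pfaffian brace, by Proposition 3(c). No cycle C_I meets two components of T − X. For otherwise two opposite vertices of C_I would lie in X and have at least three common neighbours, against Proposition 3(b).

So different components of T − X lie in different components of R − X. In particular X spans a 4-cycle in both cases, by Step 1. Restrict T to X and the principal component of R − X. The components outside this smaller subgraph are sides of X or old components of R − T. This contradicts the minimality of T.

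Hence there is no such quad. By the result on Pfaffian braces, T is planar or is the Heawood graph. In the latter case T has no 4-cycle, so T = R, which has too many vertices. Thus T is planar. Since no 4-cycle separates T, every 4-cycle bounds a face.

*Step 3: the set Z.* Call the parts that contain u⁻ or v⁺ *special*. By counting, M has at most two edges leaving a special part, and exactly one leaving any other part. Let Z₁ consist of the special parts and the parts joined to them by M. So Z₁ has at most 6 vertices of R.

Obtain Z_R from Z₁ by adding the at most 6 components of R − T that meet Z₁, and the at most 24 vertices of T that M joins to these components. Let Z be the union of the parts in Z_R. No edge of M leaves Z. Each of the at most 30 individual parts is a light closed set, and each of the at most 6 components lies in one.

*Step 4: B − Z is Pfaffian.* Note that R − Z_R has a perfect matching, given by M. Also, each component of R − T lies in Z_R or avoids it. For each surviving component I, fix a perfect matching N_I of I.

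Let N be any perfect matching of R − Z_R. The edges of N that meet I cover a set I ∪ Y, where Y ⊆ C_I has equally many vertices in both classes. Replace these edges by N_I and a perfect matching of Y by edges of C_I. Doing this for all I turns N into the union of the N_I and a perfect matching of T − Z_R. In particular, T − Z_R has a perfect matching.

Give T − Z_R Kasteleyn's signing. Fix also a good signing σ of R. For each surviving I separately, switch σ at vertices of C_I until it agrees with Kasteleyn's signing on the edges of C_I − Z_R. This is possible: either these edges form a forest, or they form all of C_I and both signings have product −1 on it. Use this switched copy of σ for the edges that meet I.

The set I ∪ Y is conformal in R by Proposition 3(a). So the replacements above do not change the value of N. After the replacements, all matchings have the same value. Hence R − Z_R is Pfaffian, and so is its spanning subgraph R₀ − Z_R.

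Finally, undo the contractions of the surviving parts one at a time. At each step, contracting the complement of the part gives a spanning subgraph of the corresponding contraction of B, which is Pfaffian. By the result on tight cuts, B − Z is Pfaffian. QED

*Proof of the rerouting property:* For each of the light closed sets X of Proposition 4, call the set of all y with y⁺ or y⁻ in X a *pocket*. Because of the identity edges, all but at most two vertices of a pocket have both copies in X. Call the exceptions *gates*. A pocket has weight at most 3η. Either all arcs leaving it start at a gate, or all arcs entering it end at a gate.

Let W be the union of the pockets. Then u and v are in W, and w(W) ≤ 108η. Among disjoint paths with both ends outside W, at most 72 meet W, since each that does contains a gate.

The path P meets each pocket in at most three subpaths. So P − W consists of r ≤ 108 paths P_i, from s_i to t_i say. Let B′ be obtained from B by deleting both copies of each vertex of W, and all s_i⁻ and t_i⁺. Then M restricts to a perfect matching M′ of B′. The graph B′ is a conformal subgraph of B − Z, so it has a good signing σ.

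Any perfect matching N of B′, together with the rest of M, yields a path from u to v. That path has the parity of P if sgn(N) = sgn(M′). So what is needed is a matching with this sign that uses few non-identity edges, measured by weight.

*A light matching.* Form a subgraph of Q − W as follows. If w(P_i) < η, include P_i. Otherwise include an initial and a final segment of P_i, each of weight between η and 2η. Also include at least 328 disjoint paths from the former to the latter that avoid W and have total weight at most η.

This subgraph has weight at most 5rη ≤ 540η. A set of fewer than r vertices misses some P_i, and one of its connecting paths if it has any. So by Menger's theorem, the subgraph contains r disjoint paths from the vertices s_i to the vertices t_i. Let U be their vertex set. These paths and the remaining identity edges form a perfect matching N₀ of B′.

If sgn(N₀) = sgn(M′), the resulting path lies in W ∪ U, and we are done. Assume otherwise.

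*Correcting the sign.* Define a digraph D on the vertices y for which y⁺ is in B′. Write N₀(y) for the partner of y⁺. For x ≠ y, let D have an arc from x to y if x⁺ is adjacent to N₀(y). Label that arc with the product of the σ-signs of the edges x⁺N₀(y) and y⁺N₀(y).

A cycle of D describes an exchange that turns N₀ into another perfect matching. As σ is good, the exchange reverses sgn exactly when the cycle is twisted. The matching M′ arises from N₀ by exchanges along disjoint cycles, so D has a twisted cycle.

The shortcut property applies to D. To see this, let α and β be vertex sets of D of weight at least η. Take 400 disjoint paths in Q from α to β, of total weight at most η. Keep those that avoid W and all s_i and t_i. At least 400 − 72 − 2r > r are kept.

Let B₀ be the spanning subgraph of B′ that consists of N₀, the identity edges and the edges of the kept paths. Let S be the set of vertices reachable from α by arcs of D that come from edges of B₀. In B₀, the neighbours of {x⁺ : x ∈ S} are exactly the |S| vertices N₀(x), for x in S. These neighbours include x⁻ for all but at most r members x of S.

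If S missed β, each kept path would have an arc from S to a vertex y outside S, and would contribute a further neighbour y⁻. That would make more than |S| neighbours. So there is a path from α to β using only these arcs.

Each vertex x of that path, except the last, has an edge of B₀ − N₀ at x⁺. So it lies in U or on a kept path. The weight of the path is therefore at most 542η < 1/15, as required.

By the shortcut property, D has a twisted cycle O with w(O) ≤ 1/2. Exchanging along O gives a perfect matching of B′ with the sign of M′. The resulting path from u to v has the parity of P, and its vertices lie in W, U and O. Its weight is at most 648η + 1/2 < 3/5. QED

This completes the proof of Theorem 1.

### 3.5 THE MULTIPLICITY OF EXTENSIONS

The following theorem answers the question of the introduction for the full language of DEFLOG.

**Theorem 2**

> Let k ≥ 1, and let Δ be a finite theory with n disputed sentences. Suppose that Δ has at least 2^k extensions, or just at least 2^k mutually incompatible dialectically justifying arguments. Then there is a probability distribution on the even cycles of G(Δ) under which each sentence lies on the cycle with probability at most K·L(k)/k. In particular, G(Δ) has an even cycle of length at most K·(n/k)·L(k).

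*Proof:* Let t be the fractional packing number of the even cycles of G(Δ). Proposition 1 and Theorem 1 give k ≤ K·t·L(t). Either t ≥ k or L(t) ≤ L(k), and in both cases t ≥ k/(K·L(k)). Divide an optimal fractional packing by t. This is a distribution under which each sentence occurs with probability at most 1/t. The expected length of the cycle is at most n/t. QED

Theorem 1 also holds for the positive cycles of a signed digraph, i.e., those with an even number of negative arcs. Subdivide each positive arc by a vertex of weight 0, and afterwards replace each chosen subdividing vertex by its predecessor. By Aracena's (2008) bound, a Boolean network therefore has at most 2^{K·t·L(t)} fixed points, where t is the fractional packing number of the positive cycles of its interaction graph. (An arc of undetermined sign counts as two parallel arcs.) Aracena *et al.* (2017) give related bounds that involve both disjoint cycles and feedback sets.

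## 4 DUNG'S ARGUMENTATION FRAMEWORKS AND SHARPNESS

A *Dung theory* consists of elementary sentences and sentences p ⇝ ×q with p and q elementary. Its extensions correspond to the stable extensions of the evident argumentation framework (Verheij 2002). Its opposition graph is the attack graph, without the unattacked vertices.

A cycle of length g in this graph gives a subtheory of 2g sentences, viz. its vertices and its attacks. That subtheory has two extensions if g is even, and none if g is odd. So for Dung theories, the results can be stated without mentioning graphs.

**Theorem 3**

> Let k ≥ 1, and let Δ be a finite Dung theory with n elementary sentences.
>
> (i) If Δ has at least 2^k extensions, then some subtheory with at most 2K·(n/k)·L(k) sentences has two extensions.
>
> (ii) If no removal of fewer than k sentences from Δ gives a theory with an extension, then some subtheory with at most 2K·(n/k)·L(k) sentences has no extension.

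*Proof:* Part (i) follows from Theorem 2. For (ii), a finite attack graph without odd cycles has a stable extension (Richardson 1953). So at least k vertices are needed to meet all odd cycles. Repeat the proof of Theorem 2 with the odd case of Theorem 1. QED

For the covering of cycles, it is known that a logarithmic loss is unavoidable (Seymour 1995). The next proposition shows that it is unavoidable for extensions too. Gadouleau and Riis (2011) obtained networks with many fixed points and no short cycles by means of graph products. The construction below uses instead the fact that the cycle space of a graph is fixed by its non-backtracking operator (cf. Bass 1992).

*Proposition 5*

> For all sufficiently large integers k and all integers q ≥ 1, there are two Dung theories, each with at most 30kq elementary sentences and no cycle shorter than (q/2) log k, such that the first has at least 2^k extensions, and the second has no extension, even after removing up to k/10 sentences.

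*Proof:* Take a cubic graph Γ on 2k vertices without cycles shorter than (log k)/2 (Erdős and Sachs 1963). It has 6k oriented edges. For an oriented edge e = (x, y), let e′ and e″ be the two oriented edges that enter x and do not come from y.

Given bits b_e, choose q_e in {q, q + 1} with the parity of b_e. For each e, introduce a block of elementary sentences: a_e, a′_e, a″_e, and a chain of q_e sentences, each attacking the next. Call the last sentence of the chain o_e. The other attacks are as follows:

- a_e is attacked by o_{e′} and o_{e″};
- a′_e is attacked by o_{e′} and a_e;
- a″_e is attacked by o_{e″} and a_e;
- the first sentence of the chain is attacked by a′_e and a″_e.

There are at most 6k(q + 4) ≤ 30kq elementary sentences. A cycle of attacks runs through the chains of a closed non-backtracking walk of Γ. So its length is at least (q/2) log k.

The first sentence of the chain is justified exactly when o_{e′} and o_{e″} have the same status. Write 1 for justified and 0 otherwise. Then the extensions correspond to the solutions of

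o_e + o_{e′} + o_{e″} = b_e (mod 2), for all e.

For b = 0, every subgraph of Γ with even degrees gives a solution: put o_e = 1 on both orientations of its edges. There are at least 2^{3k − 2k} such subgraphs. This gives the first theory.

It follows that the left-hand sides define a linear map with at most 2^{5k} values. A Hamming ball of radius k/10 in dimension 6k has fewer than 2^k points, by the entropy bound on binomial sums. So some b has distance more than k/10 from all values. This b gives the second theory. Indeed, removing a sentence disturbs only the equation of one block, viz. the block that contains the sentence or the target of the attack that it expresses. So an extension after at most k/10 removals would satisfy all but at most k/10 of the equations. QED

In these theories, with n elementary sentences, all cycles have length at least (n/k)(log k)/60. By Proposition 1 and Richardson's theorem, every subtheory with fewer sentences than that has exactly one extension. Hence Theorems 2 and 3 are optimal up to a factor O(log log k). Giving all vertices equal weight shows that Theorem 1 is optimal up to a factor O(log log t).

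## 5 CONCLUSION

The idea that global ambiguity comes from local ambiguity has been given a quantitative form. For a finite theory with n disputed sentences and 2^k extensions, the scale at which an even cycle of opposition must appear is (n/k) log k, up to a factor O(log log k). For Dung theories, such a cycle is itself an ambiguous subtheory, and the same scale governs robust failures of existence.

The results have limits. The constant K is very large, and the doubly logarithmic gap is not closed here. The packings are fractional, so no claim is made about disjoint even cycles. The result on existence is confined to Dung theories, since in the full language extensions can be absent without any cycle, as in Verheij's example {p, p ⇝ q, ×q}.

Odd and even cycles turn out to obey the same bound, but for different reasons. For odd cycles, a parity obstruction can be shortened along closed walks. For even cycles, this becomes possible only after the structure of Pfaffian graphs has turned parity into a product of arc labels.

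## References

Aracena, J. (2008). Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology* 70, 1398–1409.

Aracena, J., Richard, A. and Salinas, L. (2017). Number of fixed points and disjoint cycles in monotone Boolean networks. *SIAM Journal on Discrete Mathematics* 31, 1702–1725.

Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics* 3, 717–797.

Dung, P.M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 321–357.

Dvořák, W., Ordyniak, S. and Szeider, S. (2012). Augmenting tractable fragments of abstract argumentation. *Artificial Intelligence* 186, 157–173.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12, 251–257.

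Even, G., Naor, J., Schieber, B. and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 151–174.

Gadouleau, M., Richard, A. and Riis, S. (2015). Fixed points of Boolean networks, guessing graphs, and coding theory. *SIAM Journal on Discrete Mathematics* 29, 2312–2335.

Gadouleau, M. and Riis, S. (2011). Graph-theoretical constructions for graph entropy and network coding based communications. *IEEE Transactions on Information Theory* 57, 6703–6717.

Gorsky, M., Kawarabayashi, K., Kreutzer, S. and Wiederrecht, S. (2024). Packing even directed circuits quarter-integrally. *Proceedings of STOC 2024*.

Kasteleyn, P.W. (1967). Graph theory and crystal physics. In *Graph Theory and Theoretical Physics* (ed. F. Harary), 43–110. Academic Press.

Lovász, L. and Plummer, M.D. (1986). *Matching Theory*. North-Holland.

McCuaig, W. (2004). Pólya's permanent problem. *Electronic Journal of Combinatorics* 11, R79.

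Papadimitriou, C.H. and Sideri, M. (1994). Default theories that always have extensions. *Artificial Intelligence* 69, 347–357.

Richardson, M. (1953). Solutions of irreflexive relations. *Annals of Mathematics* 58, 573–590.

Robertson, N., Seymour, P.D. and Thomas, R. (1999). Permanents, Pfaffian orientations, and even directed circuits. *Annals of Mathematics* 150, 929–975.

Seymour, P.D. (1995). Packing directed circuits fractionally. *Combinatorica* 15, 281–288.

Trinh, V.-G., Benhamou, B., Soliman, S. and Fages, F. (2025). Graphical conditions for the existence, unicity and number of regular models. arXiv:2502.09220.

Vazirani, V.V. and Yannakakis, M. (1989). Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs. *Discrete Applied Mathematics* 25, 179–190.

Verheij, B. (2002). On the existence and multiplicity of extensions in dialectical argumentation. arXiv:cs/0207067.
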